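\documentclass[journal,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\mb}{\mathbb}
\newcommand{\mc}{\mathcal}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\proj}[1]{\ket{#1}\!\bra{#1}}

\title{A strict round hierarchy for distillable entanglement}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two-way classical communication can distill more entanglement than one-way communication. We ask whether every further round can raise the rate again, when the parties process arbitrarily many copies jointly, tolerate a vanishing error, and send messages of unlimited length.

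We show that it can, using two explicit families of states indexed by the number of rounds $k\ge1$. The first state has local dimensions at most $k+10$. With $k$ rounds it is distilled at its full entanglement cost, and with $k-1$ rounds the rate is strictly smaller. The second state, defined for each integer $\ell\ge3$, occupies $O(k^2(k+\ell))$ qubits. With $k$ rounds each copy yields exactly $\ell$ ebits, while $k-1$ rounds yield at most $9\ell2^{-\ell}$ bits per copy, even of secret key. As consequences, any finite nondecreasing sequence of nonnegative numbers is, up to an arbitrarily small error, the sequence of bounded-round distillation rates of some state, and quantum and private capacities form a strict hierarchy in the number of feedback messages when forward classical communication is free. Whether a single finite-dimensional state can require infinitely many rounds remains open.
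\end{abstract}
\tableofcontents

\section{Introduction}

The rate at which two parties can extract ebits from copies of a state $\rho_{AB}$ depends on the classical communication available to them \cite{BDSW}. If only Alice speaks, Devetak and Winter \cite{DW} showed that the rate is
\[
D_\to(\rho)=\lim_{n\to\infty}\frac1n\max_{\mc T}I(A'\rangle B^nM)_{\mc T(\rho^{\otimes n})},
\]
where $\mc T$ is a single instrument on her side. Single-letter results for degradable states \cite{LDS}, and those of Ahmed, Smith and Wu \cite{ASW} for non-degradable states, start from this expression. The latter authors ask whether their techniques extend to two-way distillation.

A first question for any such extension is how many instruments are needed. Write $D_r$ and $K_r$ for the distillable entanglement and the distillable key with $r$ rounds of communication. Then
\[
D_\to\le D_1\le D_2\le D_3\le\cdots\le D_\infty ,
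\]
where $D_\infty$ is the two-way distillable entanglement. It has long been known that $D_\to<D_\infty$ is possible \cite{BDSW}, and this happens even for reversible states \cite{Rev}. Interaction also improves the yield of particular protocols \cite{VV}. To our knowledge, however, it was not known whether some fixed number of rounds always attains $D_\infty$. The difficulty lies in the converse. Messages have no length limit, they may come from collective measurements, and ebits distilled early can be spent to teleport quantum systems later.

We prove that every step of the hierarchy is strict.

\medskip
\noindent\textbf{From one flag to nested flags.}
Our starting point is the second mechanism of \cite{ASW}. If the components of a mixture have orthogonal supports on Alice's side, she can identify the component without disturbing it and announce the result. We nest this construction on alternating sides. Once Alice's flag is known, the component is flagged on Bob's side. Once his flag is known, it is flagged on hers again, and so on. A protocol can remove one layer per round. We give two ways to ensure that it cannot go faster.

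\paragraph{Result 1: one more round for each added dimension}
In the first family, a party who reads a flag too early damages a maximally entangled component that has not yet been excluded.

\smallskip
\noindent\textbf{Statement (Theorem~\ref{thm:small}).} For every $k\ge1$ there is a state $\tau_k$ with both local dimensions at most $k+10$ such that
\[
D_{k-1}(\tau_k)<D_k(\tau_k)=E_C(\tau_k),
\]
where $E_C$ is the entanglement cost. The number of rounds needed for optimal distillation can therefore be exponential in the number of qubits of one copy. We do not estimate the size of this gap.

\paragraph{Result 2: one round can account for almost all of the yield}
In the second family, each flag names the basis in which the next flag is written.

\smallskip
\noindent\textbf{Statement (Theorem~\ref{thm:large}).} For all $k\ge1$ and $\ell\ge3$ there is a state $\rho_{k,\ell}$ on $O(k^2(k+\ell))$ qubits such that
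\[
D_k(\rho_{k,\ell})=E_C(\rho_{k,\ell})=\ell,\qquad
D_{k-1}(\rho_{k,\ell})\le K_{k-1}(\rho_{k,\ell})\le9\ell\,2^{-\ell}.
\]
For fixed $k$, the last round raises the rate from exponentially small to linear in the number of qubits.

\medskip
\emph{Example (generalized direct sum states).} For a Hermitian unitary $V$ on a bipartite system of total dimension $d$, consider the private bit
\begin{equation}\label{eq:gds}
\rho_V=\frac1{2d}\sum_{i,j\in\{0,1\}}\ket{ii}\!\bra{jj}\otimes V^{i+j}.
\end{equation}
When $V$ is the swap, this is the generalized direct sum state of \cite[Proposition IV.3]{ASW} with equal block dimensions. For every $k$ we give another $V$ for which $D_k(\rho_V)=1$ and $D_{k-1}(\rho_V)$ is arbitrarily small, although one key bit is available without any communication.

\paragraph{Result 3: arbitrary profiles and channel capacities}
Over any finite range of $r\ge1$, and up to an arbitrarily small error, the only constraints on the rates are monotonicity in $r$ and $0\le D_r\le K_r$ (Theorem~\ref{thm:profile}). For every $j$ there is also a channel, assisted by free forward classical communication, whose private capacity is arbitrarily small with $j$ feedback messages and whose quantum capacity is arbitrarily large with $j+1$ (Proposition~\ref{prop:channel}).

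\medskip
These results limit the form that a two-way analogue of the Devetak--Winter formula can take. Apply $r$ alternating instruments to many copies and evaluate the coherent information, conditioned on the outcomes. By hashing, the resulting rate is at most $D_{r+1}$. Hence no expression of this kind with fixed $r$ equals $D_\infty$ on all states, even after regularization.

\medskip
\noindent\textbf{Relation to earlier work.}
Round hierarchies are known for single-copy tasks, including exact state discrimination \cite{XD}, implementation of instruments \cite{CLMOW} and random-party distillation \cite{LGC}. The closest result is due to Chitambar and Hsieh \cite{CH}. Their recursively built states require arbitrarily many rounds for exact single-copy extraction of entanglement or key. Such a statement does not bound the rate of collective protocols with vanishing error. In the asymptotic setting, Wakakuwa, Soeda and Murao \cite{WSM} showed that an additional round can lower the entanglement cost of a nonlocal gate. Golowich and Sudan \cite{GS} proved round separations for amortized common randomness generation, under a limit on the amount of communication.

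Our first family is a coherent version of the recursively decomposable matrices in Kushilevitz's theory of private computation \cite{Kus}, and is close in spirit to \cite{CH}. The second combines pointer chasing \cite{NW} with locking in mutually unbiased bases \cite{Lock}. Its converse treats distillation as a restricted hypothesis test, as Christandl and Ferrara do for private states \cite{CF}, and uses the standard Fourier passage from parity bounds to direct product bounds \cite{VW}.

\medskip
\noindent\textbf{Open questions and future work.}
Our states depend on $k$ and their dimensions grow with it. We do not decide whether the number of rounds needed is unbounded in a fixed dimension. Our proofs neither use nor settle the spin alignment conjecture discussed in \cite{ASW}.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:general} proves two general converse principles, and Section~\ref{sec:examples} applies them to the explicit states. Three standard estimates are collected in the appendix.

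\section{Preliminary}\label{sec:prelim}
All systems are finite-dimensional, logarithms are in base $2$, and $h$ is the binary entropy. We write $\Phi_M$ for the maximally entangled state of Schmidt rank $M$. Bold letters denote strings with one entry per copy.

\subsection{Distillation with a bounded number of rounds}
In one \emph{round}, each party applies a local instrument and announces its outcome. The instrument may depend on all outcomes of earlier rounds. There is no bound on the number of outcomes or on the local quantum memory. An \emph{$r$-round protocol} consists of $r$ rounds followed by local channels that may depend on the whole transcript $T$.

Public randomness is free and is included in the transcript. Our estimates hold for each of its values, so we suppress it in the notation. Both parties may speak in the same round, but our achievability protocols use one speaker per round. All separations therefore hold for alternating messages as well.

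\paragraph{Distillable entanglement.}
$D_r(\rho)$ is the supremum of $\liminf_n\frac1n\log M_n$ over sequences of $r$-round protocols whose output on $\rho^{\otimes n}$ has fidelity with $\Phi_{M_n}$ tending to $1$.

\paragraph{Distillable key.}
$K_r(\rho)$ is defined in the same way with classical outputs in $\{1,\dots,M_n\}$. Up to vanishing trace distance, the two outputs must be equal, uniform, and independent of an eavesdropper who holds $T$ and a purification of $\rho^{\otimes n}$.

We write $r=\infty$ when the number of rounds is unrestricted. We use the known inequalities \cite{HHHO}
\begin{equation}\label{eq:chain}
D_r\le K_r\le K_\infty\le E_C\le E_F ,
\end{equation}
where $E_F$ is the entanglement of formation.

\subsection{Transcripts and effects}
A \emph{$k$-stage measurement} consists of $k$ rounds whose only output is the transcript. Composing Alice's first $t$ instruments along given outcomes defines a positive operator $A_t$ on her input, called her \emph{effect}. It depends on her first $t$ outcomes and on Bob's first $t-1$. We have $A_0=\mb I$, and summing $A_t$ over her $t$-th outcome gives $A_{t-1}$. Bob's effects $B_t$ are defined likewise. The transcript has probability $\Tr[(A_k\otimes B_k)\rho]$.

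\emph{Party $t$} means Alice for even $t$ and Bob for odd $t$. Let $F_t$ be the effect of party $t$ after $t$ stages. Let $T_t$ consist of the first $t$ outcomes of party $t$ and the first $t-1$ outcomes of the other party. Then $T_t$ contains $T_{t-1}$ and determines $F_t$. Summing over all remaining outcomes gives
\begin{equation}\label{eq:effects}
P(T_t)=\Tr[(F_t\otimes F_{t-1})\rho],\qquad \sum_{T_t}F_t\otimes F_{t-1}=\mb I,
\end{equation}
where each factor acts on its owner's system.

\subsection{Bell states}
For $v=(v',v'')\in\mb F_2^2$, the Bell state with bit label $v'$ and phase label $v''$ is
\[
\Psi_v=\tfrac14\big(\mb I+(-1)^{v'}Z\otimes Z\big)\big(\mb I+(-1)^{v''}X\otimes X\big).
\]
A party who knows a label can reset it to zero by a local Pauli operator. For $\ell$ pairs and $v\in\mb F_2^{2\ell}$, multiplying out gives
\begin{equation}\label{eq:bell}
\Psi_v=\sum_{u\in\mb F_2^{2\ell}}(-1)^{u\cdot v}\,W_u .
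\end{equation}
Here $4^\ell W_u$ is, up to sign, a product of Hermitian Pauli operators. Thus $W_0$ is maximally mixed, and every $W_u$ is an average of product states multiplied by signs.

\section{General principles for bounded-round converses}\label{sec:general}

\subsection{Information advances by one level per round}
A party's effect may be much larger on a few inputs than it is on average. Such inputs can carry most of the probability only if the other party's effect already favored them. The next lemma turns this observation into an induction.

Let $\xi$ be a finite random variable, and apply a $k$-stage measurement to a state depending on $\xi$. Let $\zeta_1,\dots,\zeta_k$ be functions of $\xi$ such that each $\zeta_t$ determines the earlier ones. For $1\le t\le k$, let $\sigma_t$ be a state of party $t$ depending only on $\zeta_t$, and put $\bar f_t=\Tr[F_t\sigma_t]$. Let $f_t\ge0$ be a function of $(T_t,\xi)$, and put $f_0=\bar f_0=1$. Throughout, $\Ex$ averages over the prior of $\xi$ with the outcomes held fixed, while $\Pr$ refers to the joint law of $\xi$ and the transcript.

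\begin{lemma}\label{lem:stair}
Suppose that for some $c>0$, all $1\le t\le k$ and all $T_t$,
\begin{equation}\label{eq:moment}
\Ex\big[f_t^{1+c}\,\big|\,\zeta_t\big]\le C_t\,\bar f_t^{\,1+c}.
\end{equation}
Let $\mc U$ be an event on which $P(T_t|\xi)\le Rf_tf_{t-1}$ for all $t$. Then for $\Gamma_0=1$ and any $\Gamma_1,\dots,\Gamma_k>0$,
\[
\Pr\big[\mc U,\ f_t>\Gamma_t\bar f_t\text{ for some }t\big]\le R\sum_{t=1}^kC_t\,\Gamma_{t-1}\Gamma_t^{-c}.
\]
\end{lemma}
\begin{proof}
If $\bar f_t=0$, then $f_t=0$ by \eqref{eq:moment}. Consider the first $t$ with $f_t>\Gamma_t\bar f_t$. On $\mc U$ we then have
\[
P(T_t|\xi)\le R\,\frac{f_t^{1+c}}{(\Gamma_t\bar f_t)^c}\,\Gamma_{t-1}\bar f_{t-1}.
\]
Both barred quantities depend on $\xi$ only through $\zeta_t$. Averaging with \eqref{eq:moment} and summing over $T_t$ bounds the probability of this case by
\[
RC_t\Gamma_{t-1}\Gamma_t^{-c}\;\Ex\sum_{T_t}\bar f_t\bar f_{t-1}.
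\]
The last sum equals $1$ by \eqref{eq:effects}. Summing over $t$ proves the claim.
\end{proof}

\subsection{States with a hidden label}
Let $z$ be a finite random variable and let $\omega_{z,s}$ be bipartite states indexed by $s\in\mb F_2^b$. With $s$ uniform, define
\[
\widehat\omega_{z,u}=\Ex_s(-1)^{u\cdot s}\omega_{z,s},\qquad \bar\omega_z=\widehat\omega_{z,0}.
\]
For $n$ independent copies put $\widehat\omega_{\mathbf z,\mathbf u}=\bigotimes_i\widehat\omega_{z_i,u_i}$, and let $|\mathbf u|$ be the number of nonzero $u_i$. We show that if long parities of $\mathbf s$ are hard to detect, then fixing $s=0$ is worth little more than choosing it at random.

\begin{theorem}\label{thm:hidden}
Let $\rho=\Ex_z\,\omega_{z,0}$. Suppose there are constants $C,\delta>0$ and $\kappa\ge1$ such that, for all $n$, all $\mathbf u\ne0$ and all $(r+1)$-stage measurements,
\begin{equation}\label{eq:hidden}
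\sum_T\Ex_{\mathbf z}\big|\Tr[(A_{r+1}\otimes B_{r+1})\,\widehat\omega_{\mathbf z,\mathbf u}]\big|\le C\kappa^n\delta^{|\mathbf u|}.
\end{equation}
Let $0<\gamma\le\frac12$ satisfy $\kappa\,(e2^b\delta/\gamma)^\gamma<1$, let $\lambda\ge1$ be an integer, and put $g=\log\lambda+h(\gamma)+b\gamma$.
\begin{enumerate}
\item If each $\bar\omega_z$ is a product state tensored with a mixture of maximally entangled states on $\mb C^\lambda\otimes\mb C^\lambda$, then $K_r(\rho)\le g$.
\item If each $\bar\omega_z$ is a separable state tensored with such a mixture, then $D_r(\rho)\le g$.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: randomizing the label.}
Fix an $(r+1)$-stage measurement. Let $P$ and $\bar P$ be the laws of $(T,\mathbf z)$ on the inputs $\omega_{\mathbf z,0}$ and $\bar\omega_{\mathbf z}$. Expand $\omega_{\mathbf z,0}=\sum_{\mathbf u}\widehat\omega_{\mathbf z,\mathbf u}$. Since $\pm\widehat\omega_{\mathbf z,\mathbf u}\le\bar\omega_{\mathbf z}$, each term contributes at most $\bar P$ pointwise. At most $2^{n(h(\gamma)+b\gamma)}$ terms have $|\mathbf u|\le\gamma n$. By \eqref{eq:hidden}, the other terms have total absolute mass at most
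\[
C\kappa^n\sum_{w>\gamma n}\binom nw(2^b\delta)^w\le C\kappa^n\sum_{w>\gamma n}(e2^b\delta/\gamma)^w=o(1).
\]

\textbf{Step 2: removing the remaining entanglement.}
Let $\sigma_z$ be $\bar\omega_z$ with its $\mb C^\lambda\otimes\mb C^\lambda$ factor replaced by the maximally mixed state. Let $Q$ be the law of $(T,\mathbf z)$ on the input $\sigma_{\mathbf z}$. For $A,B\ge0$,
\[
\Tr[(A\otimes B)\Phi_d]=\tfrac1d\Tr[AB^{\mathsf T}]\le d\,\Tr[(A\otimes B)\,\mb I/d^2].
\]
The other factor of $\bar\omega_{\mathbf z}$ is separable. Decomposing it into product states and applying this inequality with $d=\lambda^n$ gives $\bar P\le\lambda^nQ$. Hence
\begin{equation}\label{eq:dominate}
P\le2^{ng}Q+\mathrm{err},\qquad \mathrm{err}\ge0,\qquad\sum\mathrm{err}=o(1),
\end{equation}
uniformly over measurements.

\textbf{Step 3: key.}
Regard the outputs $i,j\in\{1,\dots,M\}$ of an $r$-round protocol as the outcomes of stage $r+1$. Let $y$ consist of $\mathbf z$ and the first $r$ rounds. The eavesdropper can obtain $\mathbf z$ by measuring her purification. A protocol with error $\varepsilon$ therefore has $P$ within total variation distance $\varepsilon$ of a law $P^*(i,j,y)=\mathbf 1_{i=j}\,\pi(y)/M$.

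In case 1 the state $\sigma_{\mathbf z}$ is a product, so $Q(i,j,y)=Q(y)Q(i|y)Q(j|y)$. By \eqref{eq:dominate} and the Cauchy--Schwarz inequality,
\[
1-\varepsilon-o(1)\le\sum\min\{P^*,2^{ng}Q\}\le\sqrt{\frac{2^{ng}}M}\sum_y\sqrt{\pi(y)Q(y)}\sum_{i=j}\sqrt{Q(i|y)Q(j|y)}\le\sqrt{\frac{2^{ng}}M}.
\]
Thus $K_r(\rho)\le g$.

\textbf{Step 4: entanglement.}
After an $r$-round protocol, let the parties measure their outputs in a public Haar-random basis and its complex conjugate, and accept if the results agree. The acceptance operator is $\Phi_M+(\mb I-\Phi_M)/(M+1)$, and finitely many bases suffice to realize this average. The test is stage $r+1$, and a successful protocol passes it with probability tending to $1$.

In case 2 the output on $\sigma_{\mathbf z}$ is separable. It has overlap at most $1/M$ with $\Phi_M$ and passes with probability at most $2/M$. Now \eqref{eq:dominate} gives $1-o(1)\le2^{ng+1}/M$, so $D_r(\rho)\le g$.
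\end{proof}

\section{Explicit states with a strict round hierarchy}\label{sec:examples}

\subsection{Nested orthogonal flags in small dimension}
Fix $k\ge1$. We use spaces $V_0,\dots,V_{k+1}$ with fixed orthonormal bases. Alice holds the direct sum of the even ones and Bob the direct sum of the odd ones, so that $V_j$ belongs to party $j$. The spaces $V_k$ and $V_{k+1}$ are copies of $\mb C^2\otimes\mb C^2$.

For $j<k$, let $H_j$ be the span of the first basis vector of $V_j$. Put $H_k=V_k$, $H_{k+1}=V_{k+1}$ and $H_{k+2}=0$. For $0\le j<k$ define
\[
G_j=H_{j+1}\oplus H_{j+3},\qquad d_j=\dim V_j:=\dim G_j .
\]
Let $\ket{\psi_j}=d_j^{-1/2}\sum_i\ket i\ket i\in V_j\otimes G_j$ in the fixed bases. For bits $x,y$ define
\[
\ket{\psi_{k,x,y}}=\tfrac1{\sqrt2}\big(\ket{x,0}\ket{y,0}+(-1)^{xy}\ket{x,1}\ket{y,1}\big)\in V_k\otimes V_{k+1},\qquad d_k=2 .
\]
Choose a \emph{level} $J$ uniformly from $\{0,\dots,k\}$. Set $z=J$ if $J<k$, and set $z=(k,x,y)$ with uniform $x,y$ otherwise. Our state and its average entanglement are
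\[
\tau_k=\Ex_z\proj{\psi_z},\qquad \mc E_k=\frac1{k+1}\sum_{j=0}^k\log d_j .
\]

\begin{theorem}\label{thm:small}
For every $k\ge1$, both local dimensions of $\tau_k$ are at most $k+10$, and
\[
D_{k-1}(\tau_k)<D_k(\tau_k)=E_C(\tau_k)=\mc E_k .
\]
\end{theorem}

Each marginal of $\psi_z$ is uniform on a set of basis vectors. Write $S_z^t$ for this set on the side of party $t$. The construction is designed to have the following property.

\begin{lemma}\label{lem:connected}
For $1\le t\le k$, the sets $S^t_z$ with $z$ of level at least $t-1$ have a connected intersection graph.
\end{lemma}
\begin{proof}
The levels $j=t-1,t+1,\dots$ below $k$ give the bases of $G_j$, and consecutive ones share $H_{j+3}\ne0$. Each level $j=t,t+2,\dots$ below $k$ gives the basis of $V_j$, which meets $G_{j-1}$ in $H_j$. If party $t$ holds $V_k$, the sets of level $k$ lie in $G_{k-1}$. Otherwise $t\le k-1$, and they lie in $V_{k+1}\subset G_{k-2}$.
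\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
We have $d_{k-1}=4$, $d_{k-2}=d_{k-3}=5$ and $d_j=2$ for $j\le k-4$, whenever these indices exist. Summing over each parity gives the dimension bound.

\textbf{Step 0: $k$ rounds suffice.}
In round $j+1$, if the level is still unknown, party $j$ measures the projector onto $V_j$ and announces the result. Lower levels have been excluded, so this decides whether $J=j$ without disturbing the state. If the test in round $k$ is negative, the same party also measures and announces $y$. The other party can then remove the sign $(-1)^{xy}$.

Each copy now holds a known maximally entangled state of rank $d_J$. A state $\Phi_N$ can be converted locally to $\Phi_M$ with vanishing error when $M/N\to0$. The law of large numbers gives $D_k\ge\mc E_k$. Since $E_F(\tau_k)\le\mc E_k$, the two equalities follow from \eqref{eq:chain}.

\textbf{Step 1: an optimal protocol loses almost no entanglement.}
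Suppose that $D_{k-1}(\tau_k)=\mc E_k$. Then there are $(k-1)$-round protocols on $n$ copies with $\log M=n\mc E_k+o(n)$ and fidelity tending to $1$. Fix the best value of the public randomness, and let the parties keep all discarded systems until the end. Append a trivial stage $k$, so that $T_k$ is the whole transcript $T$.

Given $\mathbf z$, the input is maximally entangled of rank $N=\prod_id_{J_i}$. Let $\Lambda_t\ge0$ be $\log N$ minus the entanglement entropy of the pure state conditioned on $(\mathbf z,T_t)$. Average entanglement entropy does not increase under local operations and classical communication. The output has $E_F\ge\log M-o(n)$, by continuity of its coherent information. So the mean of $\Lambda_t$ is $o(n)$ for every $1\le t\le k$.

Given $\mathbf z$, let $\mathbf a_t$ be uniform on $\prod_iS^t_{z_i}$, and define
\[
f_t=\Big(\Ex\big[\bra{\mathbf a_t}F_t\ket{\mathbf a_t}^{1/2}\,\big|\,\mathbf z\big]\Big)^2 .
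\]
Lemma~\ref{lem:leaf} gives $P(T_t|\mathbf z)\le2^{3\Lambda_t}f_tf_{t-1}$. Let $w$ be the number of copies of level $k$. By Markov's inequality and the law of large numbers, there is $R=2^{o(n)}$ with $R\to\infty$ such that the event
\[
\mc U=\Big\{P(T_t|\mathbf z)\le Rf_tf_{t-1}\ \text{for all }t,\quad N\le RM,\quad w\ge\tfrac n{2k+2}\Big\}
\]
has probability $1-o(1)$.

\textbf{Step 2: the effects are not concentrated on the last level.}
Put
\[
\zeta_t=\big(\min\{J_i,t-1\}\big)_{i\le n},\qquad \bar f_t=\Ex\big[\bra{\mathbf a_t}F_t\ket{\mathbf a_t}\,\big|\,\zeta_t\big].
\]
Given $\zeta_t$, the copies are independent. In each copy, either $z_i$ is fixed or it ranges over the labels of Lemma~\ref{lem:connected}. Lemma~\ref{lem:hyper} therefore gives $c\in(0,1]$, depending only on $k$, for which \eqref{eq:moment} holds with $C_t=1$.

Apply Lemma~\ref{lem:stair} with $\Gamma_t=(R^2\Gamma_{t-1})^{1/c}$. Since $k$ is fixed, $\Gamma_k=2^{o(n)}$. With probability $1-o(1)$, the event $\mc U$ holds together with
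\begin{equation}\label{eq:flat}
f_k\le\Gamma_k\bar f_k,\qquad f_{k-1}\le\Gamma_k\bar f_{k-1}.
\end{equation}

\textbf{Step 3: truncating the local operations.}
Fix $T$ and $\mathbf J$. This fixes $N$, $w$, $\bar f_k$ and $\bar f_{k-1}$. The strings $\mathbf x,\mathbf y\in\{0,1\}^w$ are independent and uniform under the prior. The support of party $k$ depends only on $\mathbf x$, and that of the other party only on $\mathbf y$. Identifying both supports with $\mb C^N$,
\[
\ket{\psi_{\mathbf z}}=N^{-1/2}\sum_{i=1}^N(-1)^{\sum_lx_ly_l\,q_l(i)}\ket i\ket i,
\]
where $q(i)\in\{0,1\}^w$ lists the values of the entangled qubits in the copies of level $k$.

On branch $T$ the parties apply operators $U_{\mathbf x}$ and $U'_{\mathbf y}$, each from $\mb C^N$ to $\mb C^M$ tensored with a discarded system. Here $U_{\mathbf x}^\dagger U_{\mathbf x}$ and $U_{\mathbf y}'^\dagger U'_{\mathbf y}$ are the compressions of $F_k$ and $F_{k-1}$ to the supports. With $\phi=(U_{\mathbf x}\otimes U'_{\mathbf y})\psi_{\mathbf z}$ and $\Pi=\Phi_M\otimes\mb I$, the fidelity of the protocol is $\sum_T\Ex\|\Pi\phi\|^2$.

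Set $\Gamma=R^4\Gamma_k$. Obtain $\tilde U_{\mathbf x}$ from $U_{\mathbf x}$ by deleting the singular values above $(\Gamma\bar f_k)^{1/2}$. Obtain $\tilde U'_{\mathbf y}$ in the same way using $\bar f_{k-1}$, and put $\tilde\phi=(\tilde U_{\mathbf x}\otimes\tilde U'_{\mathbf y})\psi_{\mathbf z}$.

By Lemma~\ref{lem:leaf}, $\|U_{\mathbf x}\|_1\le N\sqrt{f_k}$, and likewise for $U'_{\mathbf y}$. When $\mc U$ and \eqref{eq:flat} hold, at most $N/R^2\le M/R$ singular values are thus deleted on each side. Then $\phi-\tilde\phi$ has Schmidt rank at most $2M/R$. Its norm is at most $\|\phi\|$, because $\tilde\phi$ is an orthogonal projection of $\phi$. A vector $\chi$ of Schmidt rank $s$ satisfies $\|\Pi\chi\|^2\le(s/M)\|\chi\|^2$, as one sees by expanding the discarded systems in a product basis. On this event, therefore,
\begin{equation}\label{eq:truncate}
\|\Pi\phi\|^2\le2\|\Pi\tilde\phi\|^2+\tfrac4R\,P(T|\mathbf z).
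\end{equation}

\textbf{Step 4: the signs cannot be removed.}
Let $\alpha^{ij}_{\mathbf x}$ be the partial trace of $\tilde U_{\mathbf x}\ket i\!\bra j\tilde U_{\mathbf x}^\dagger$ over the discarded system, and define $\beta_{\mathbf y}^{ij}$ from $\tilde U'_{\mathbf y}$ in the same way. For all $\mathbf x$ and $\mathbf y$, bounding the Hilbert--Schmidt norm by the trace norm gives $\|\alpha^{ij}_{\mathbf x}\|_2\le\Gamma\bar f_k$ and $\|\beta^{ij}_{\mathbf y}\|_2\le\Gamma\bar f_{k-1}$. Moreover,
\[
\|\Pi\tilde\phi\|^2=\frac1{MN}\sum_{i,j}(-1)^{\sum_lx_ly_l(q_l(i)+q_l(j))}\Tr\big[\alpha_{\mathbf x}^{ij}(\beta_{\mathbf y}^{ij})^{\mathsf T}\big].
\]
We bound this as one bounds repeated CHSH games \cite{CSUU}. Suppose $q(i)$ and $q(j)$ differ in $p$ positions. The matrix of signs, indexed by $(\mathbf x,\mathbf y)$, is a tensor product of $p$ Hadamard matrices and $w-p$ all-ones matrices of order two. Its operator norm is $2^{w-p/2}$. The average of the $(i,j)$ summand is thus at most $2^{-p/2}\Gamma^2\bar f_k\bar f_{k-1}$ in absolute value. Since $q(i)$ is uniform for uniform $i$,
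\[
\Ex_{\mathbf x,\mathbf y}\|\Pi\tilde\phi\|^2\le\frac NM\,\Gamma^2\bar f_k\bar f_{k-1}\Big(\frac{1+2^{-1/2}}2\Big)^{w}.
\]
The conditions on $N$ and $w$ in $\mc U$ depend only on $\mathbf J$, and $\sum_T\bar f_k\bar f_{k-1}=1$. Together with \eqref{eq:truncate}, this bounds the fidelity by
\[
o(1)+\frac4R+2R\,\Gamma^2\Big(\frac{1+2^{-1/2}}2\Big)^{n/(2k+2)} .
\]
This tends to $0$ because $R\Gamma^2=2^{o(n)}$, a contradiction.
\end{proof}

\subsection{Nested flags in mutually unbiased bases}
To obtain a large gap we use flags that do not commute. In every dimension $d$ that is a power of two there are $d+1$ mutually unbiased bases \cite{WF}. We keep $d$ of them, and write $e(\theta,\theta')$ for the projector onto vector $\theta'$ of basis $\theta$. Both indices range over any fixed set of size $d$.

\begin{definition}
Let $k\ge1$ and $1\le b\le m$. Let $\mb F$ be the field with $2^m$ elements, and fix a surjective $\mb F_2$-linear map $[\,\cdot\,]:\mb F\to\mb F_2^b$. Choose $\theta_0,\dots,\theta_{k-1}\in\mb F^2$ and $x\in\mb F$ independently and uniformly. Write $z=(\theta_0,\dots,\theta_{k-1})$ and $\theta_{k-1}=(\beta,y)$. The \emph{lock of depth $k$} is the product state
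\[
L(z,x)=\proj{\theta_0}_{C_0}\otimes\bigotimes_{t=1}^{k-1}e(\theta_{t-1},\theta_t)_{C_t}\otimes e(\beta,x)_{C_k},
\]
where party $t$ holds $C_t$. Its \emph{secret} is $v=[xy]\in\mb F_2^b$.
\end{definition}

The registers $C_0,\dots,C_{k-1}$ have $2m$ qubits each, and $C_k$ has $m$ qubits. The lock opens in $k$ rounds. In round $t+1$, party $t$ measures $C_t$ in the basis announced before, or in the computational basis if $t=0$, and announces $\theta_t$. After round $k$, party $k$ reads $x$ and knows $v$. In particular, the states $L(z,x)$ form an orthonormal basis.

For $\ell\ge3$, take $b=2\ell$ and $m=k^2+6k\ell$, and define
\[
\rho_{k,\ell}=\Ex_{z,x}\,L(z,x)\otimes\Psi_{[xy]} .
\]
This is a state on $(2k+1)m+2\ell$ qubits.

\begin{theorem}\label{thm:large}
For all $k\ge1$ and $\ell\ge3$, a $k$-round protocol turns one copy of $\rho_{k,\ell}$ into $\ell$ perfect ebits, and
\[
D_k(\rho_{k,\ell})=K_\infty(\rho_{k,\ell})=E_C(\rho_{k,\ell})=\ell,\qquad K_{k-1}(\rho_{k,\ell})\le9\ell\,2^{-\ell}.
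\]
\end{theorem}

The main step is a parity bound. It says that the secrets remain hidden from a referee who receives the transcript of a $k$-stage measurement and afterwards learns every $\theta_t$.

\begin{lemma}\label{lem:parity}
Take $w\ge1$ independent locks of depth $k$ with secrets $v_1,\dots,v_w$, and nonzero $u_1,\dots,u_w\in\mb F_2^b$. Every $k$-stage measurement satisfies
\[
\sum_T\Ex_{\mathbf z}\Big|\Ex_{\mathbf x}(-1)^{\sum_iu_i\cdot v_i}P(T|\mathbf z,\mathbf x)\Big|\le k\,\delta_k^{\,w},\qquad\delta_k:=2^{(k^2-m)/(2k)}.
\]
\end{lemma}
\begin{proof}
\textbf{Step 1: the first $k-1$ stages.}
Let $f_t$ be the expectation of $F_t$ in the registers of party $t$. These registers are in a product state with those of the other party, so $P(T_t|\mathbf z,\mathbf x)=f_tf_{t-1}$. Let $\bar f_t$ be the same expectation with all copies of $C_t,C_{t+2},\dots$ replaced by maximally mixed states. It depends on the input only through $\zeta_t=(\boldsymbol\theta_0,\dots,\boldsymbol\theta_{t-2})$.

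For $t\ge1$, the replaced registers depend on disjoint pairs of uniform indices, all independent of $\zeta_t$. For $t\le k-1$ there are at most $w(k-t)$ of them. By Lemma~\ref{lem:mub},
\[
\Ex[f_t^2\,|\,\zeta_t]\le2^{w(k-t)}\bar f_t^{\,2}.
\]
Apply Lemma~\ref{lem:stair} to the first $k-1$ stages, with $c=R=1$ and $\Gamma_t=2^{w(k-t)}\delta_k^{-w}\Gamma_{t-1}$. The event $\mc G=\{f_{k-1}\le\Gamma_{k-1}\bar f_{k-1}\}$ fails with probability at most $(k-1)\delta_k^w$, and
\[
\Gamma_{k-1}=\big(2^{k(k-1)/2}\delta_k^{1-k}\big)^w .
\]

\textbf{Step 2: the last stage.}
Only party $k$ holds registers that depend on $\mathbf x$. The other party's factor can be taken outside the absolute value and summed over its last outcome. The quantity to be bounded becomes
\[
\sum_{T_k}\Ex_{\mathbf z}\,f_{k-1}|\widehat f\,|,\qquad \widehat f=\Ex_{\mathbf x}(-1)^{\sum_iu_i\cdot[x_iy_i]}f_k .
\]
The event $\mc G$ does not depend on $\mathbf x$. Since $|\widehat f\,|\le\Ex_{\mathbf x}f_k$, its complement contributes at most $(k-1)\delta_k^w$.

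Given $T_k$ and $\zeta_k$, the function $f_k$ depends on $(\boldsymbol\beta,\mathbf x)$ but not on $\mathbf y$. Because each $u_i$ is nonzero, the sign runs once through all additive characters of $\mb F^w$ as $\mathbf y$ varies. Parseval's identity and Lemma~\ref{lem:mub} give
\[
\Ex_{\boldsymbol\beta,\mathbf y}\widehat f^{\,2}=2^{-mw}\,\Ex_{\boldsymbol\beta,\mathbf x}f_k^2\le2^{(1-m)w}\bar f_k^{\,2}.
\]
The contribution of $\mc G$ is therefore at most
\[
\Gamma_{k-1}2^{(1-m)w/2}\,\Ex\sum_{T_k}\bar f_k\bar f_{k-1}\le\big(2^{(k^2-m)/2}\delta_k^{1-k}\big)^w=\delta_k^w .\qedhere
\]
\end{proof}

Local ancillas can be absorbed into the instruments, so the lemma also holds in the presence of any additional fixed product state.

\begin{proof}[Proof of Theorem~\ref{thm:large}]
The parties open the lock, and party $k$ resets the Bell labels. This gives $\ell$ ebits. The state is a mixture of pure states with $\ell$ ebits each, so the equalities follow from \eqref{eq:chain}.

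For the converse, put $\omega_{z,s}=\Ex_xL(z,x)\otimes\Psi_{[xy]+s}$. By \eqref{eq:bell},
\[
\widehat\omega_{z,u}=\Ex_x(-1)^{u\cdot[xy]}L(z,x)\otimes W_u .
\]
For $u=0$ this is a product state, since $x$ occurs in only one register. In $\widehat\omega_{\mathbf z,\mathbf u}$, condition on $z_i$ in the copies with $u_i=0$, and write each remaining $W_{u_i}$ as a signed average of product states. Lemma~\ref{lem:parity} then gives \eqref{eq:hidden} with $r=k-1$, $C=k$, $\kappa=1$ and $\delta=\delta_k=2^{-3\ell}$.

Choose $\gamma=3\cdot2^{-\ell}\le\frac12$. Then $e2^b\delta/\gamma=e/3<1$, and $h(\gamma)\le\gamma\log(e/\gamma)\le\ell\gamma$. Part 1 of Theorem~\ref{thm:hidden} with $\lambda=1$ gives $K_{k-1}\le3\ell\gamma=9\ell2^{-\ell}$.
\end{proof}

\begin{remark}
For $k\ge3$, no state can have $D_{k-1}=0<D_k$. If $\rho$ is distillable, some branch of a many-copy protocol is a product operation that outputs a state close to a Bell pair. Both parties can attempt this operation on many blocks and report their successes in the first round, and then hash in the second. Thus $D_\infty>0$ implies $D_2>0$.
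\end{remark}

\subsection{Generalized direct sum states}
Take a lock with $b=1$, and let $V=\sum_{z,x}(-1)^{[xy]}L(z,x)$. This is a Hermitian unitary, and the state \eqref{eq:gds} becomes
\[
\rho_V=\Ex_{z,x}\,L(z,x)\otimes\Psi_{(0,[xy])}.
\]
Only the phase label is locked.

\begin{prop}\label{prop:gds}
If $m$ is large enough that $\delta_k\le1/24$, then
\[
K_0(\rho_V)=D_k(\rho_V)=E_C(\rho_V)=1,\qquad D_{k-1}(\rho_V)\le h(12\delta_k)+12\delta_k .
\]
\end{prop}
\begin{proof}
The states $L(z,x)$ are orthogonal. After the two qubits are measured in the computational basis, the purifying system therefore holds the uniform mixture of the labels $(z,x)$, whatever the common outcome. This gives one key bit. Opening the lock gives one ebit, and $E_F(\rho_V)\le1$.

Put $\omega_{z,s}=\Ex_xL(z,x)\otimes\Psi_{(0,[xy]+s)}$. The average $\bar\omega_z$ is separable, and the two-qubit factor of $\widehat\omega_{z,1}$ is $W_{01}+W_{11}$. As before, Lemma~\ref{lem:parity} gives \eqref{eq:hidden}, now with $\kappa=1$ and $\delta=2\delta_k$. Apply part 2 of Theorem~\ref{thm:hidden} with $\lambda=1$ and $\gamma=12\delta_k$, noting that $4e<12$.
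\end{proof}

\subsection{Arbitrary dependence on the number of rounds}
Locking bit and phase labels separately lets us choose when each key bit and each ebit becomes available.

\begin{theorem}\label{thm:profile}
Let $0\le\mathsf d_1\le\dots\le\mathsf d_p$ and $\mathsf k_1\le\dots\le\mathsf k_p$ be real numbers with $\mathsf d_r\le\mathsf k_r$ for all $r$. For every $\varepsilon>0$ there is a finite-dimensional state $\rho$ such that
\[
|D_r(\rho)-\mathsf d_r|\le\varepsilon,\qquad|K_r(\rho)-\mathsf k_r|\le\varepsilon\qquad(1\le r\le p).
\]
\end{theorem}
\begin{proof}
\textbf{Step 1: the construction for integers.}
Suppose all the numbers are integers. We may assume $\ell=\mathsf k_p\ge1$, since otherwise a product state works. Take $\ell$ Bell pairs whose $2\ell$ labels are the secrets of independent one-bit locks with a common parameter $m$. For pair $i$, the bit label has a lock of depth $\min\{r:\mathsf k_r\ge i\}$. The phase label has a lock of depth $\min\{r:\mathsf d_r\ge i\}$, or of depth $p+1$ if this set is empty.

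The locks open in parallel. After $r$ rounds, the first $\mathsf d_r$ pairs are ebits and the first $\mathsf k_r$ pairs have bit label zero. As in Proposition~\ref{prop:gds}, this gives $D_r\ge\mathsf d_r$ and $K_r\ge\mathsf k_r$.

\textbf{Step 2: the converse.}
Fix $r$, and call a lock \emph{deep} if its depth exceeds $r$. Let $z$ collect all variables of all locks, except the variables $x$ of the deep locks. Let $\omega_{z,s}$ be the state conditioned on $z$, with $s$ added to the $b\le2\ell$ deep labels.

By \eqref{eq:bell}, the Bell factor of $\widehat\omega_{z,u}$ is a signed sum of at most $4^\ell$ operators $W$. For $\mathbf u\ne0$, some deep label has a nonzero coordinate of $u_i$ in at least $|\mathbf u|/(2\ell)$ copies. Condition on the variables of all other locks, use the triangle inequality, and apply Lemma~\ref{lem:parity} to this label in these copies. For $m\ge(p+1)^2$ we obtain \eqref{eq:hidden} with
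\[
C=p+1,\qquad\kappa=4^\ell,\qquad\delta=\delta_{p+1}^{1/(2\ell)}.
\]

In $\bar\omega_z$, the locks are in a product state and the pairs $i\le\mathsf d_r$ are in Bell states. The pairs $\mathsf d_r<i\le\mathsf k_r$ are equal mixtures of two Bell states, hence separable. The remaining pairs are maximally mixed. Thus part 1 of Theorem~\ref{thm:hidden} applies with $\lambda=2^{\mathsf k_r}$, and part 2 applies with $\lambda=2^{\mathsf d_r}$.

Choose $\gamma\in(0,\frac12]$ with $h(\gamma)+2\ell\gamma\le1$. Then choose $m$ so large that $4^\ell(e4^\ell\delta/\gamma)^\gamma<1$. This gives $D_r\le\mathsf d_r+1$ and $K_r\le\mathsf k_r+1$ for all $r\le p$.

\textbf{Step 3: real numbers.}
Take an integer $N\ge1/\varepsilon$, and construct a state $\rho'$ as above for $\lfloor N\mathsf d_r\rfloor$ and $\lfloor N\mathsf k_r\rfloor$. Add one dimension $\ket\perp$ on each side and put
\[
\rho=\tfrac1N\rho'+\big(1-\tfrac1N\big)\proj{\perp\perp}.
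\]
With probability tending to one, $n$ copies of $\rho$ contain $n/N-o(n)$ copies of $\rho'$, at positions that both parties can find locally. Conversely, they can be prepared from $n/N+o(n)$ copies of $\rho'$ using public randomness alone. Neither conversion uses a round. Hence $D_r(\rho)=D_r(\rho')/N$ and $K_r(\rho)=K_r(\rho')/N$, which proves the claim.
\end{proof}

\subsection{Channel capacities with bounded feedback}
Let $\mc Q_j(\mc N)$ and $\mc P_j(\mc N)$ be the quantum and private capacities of a channel with free forward classical communication and at most $j$ backward classical messages. The messages have unlimited length and may be interleaved with the channel uses in any way. For $\mc P_j$, the eavesdropper receives all messages and the channel's environment.

\begin{prop}\label{prop:channel}
For all $j\ge0$ and $\ell\ge3$ there is a finite-dimensional channel $\mc N$ with
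\[
\mc Q_j(\mc N)\le\mc P_j(\mc N)\le9\ell\,2^{-\ell},\qquad \mc Q_{j+1}(\mc N)=\mc P_{j+1}(\mc N)=\ell .
\]
\end{prop}
\begin{proof}
We use teleportation simulation \cite{BDSW}. Let $\rho_{AB}$ be $\rho_{2j+2,\ell}$ with the parties exchanged, so that Bob holds $C_0$. The channel takes an input $A'\cong A$, prepares $\rho_{AB}$, and measures $A'A$ in a generalized Bell basis. It outputs $B$ and the outcome.

Given a shared copy of $\rho$, Alice simulates one channel use by making this measurement and announcing the outcome. The eavesdropper then holds the outcome and a purification of $\rho$, which together form the channel's environment. All of Alice's actions between two backward messages form one instrument. A protocol with $i$ backward messages thus becomes a $(2i+1)$-round protocol on copies of $\rho$, and $\mc Q_i\le\mc P_i\le K_{2i+1}(\rho)$. Theorem~\ref{thm:large} gives the upper bounds for $i=j$ and $i=j+1$.

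For achievability, Alice inputs halves of maximally entangled states. The parties then share copies of $\rho$, up to unitaries on her side that are determined by the outcomes. Bob includes these outcomes in his first message. Opening the lock takes $j+1$ messages in each direction, starting with his. Alice then teleports $\ell$ qubits per channel use.
\end{proof}

\section{Conclusion and Outlook}
No fixed number of rounds attains the two-way distillable entanglement or the distillable key of all states. For entanglement, the number required can grow linearly with the local dimension. With polynomially many qubits per copy, any prescribed round can account for almost the entire yield. Both effects occur for reversible states whose two-way rate has a simple single-letter expression. The two proofs share Lemma~\ref{lem:stair}, which compares the effects of the parties in consecutive rounds.

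The main remaining question is whether some finite-dimensional state satisfies $D_r<D_\infty$ for every $r$. Our examples cannot do so, because each round consumes one of finitely many flags. A quantitative question is also open. Theorem~\ref{thm:large} with fixed $\ell$ shows that, on $n$ qubits, $\Omega(n^{1/3})$ rounds may be needed to come within a constant of $D_\infty$. We do not know whether polynomially many rounds always suffice for this purpose.

\appendix

\subsection{Moment estimates}
\begin{lemma}\label{lem:mub}
Let $e_1,\dots,e_s$ be independent projectors of the form $e(\theta,\theta')$ with uniform indices, on registers of total dimension $d$. For every $G\ge0$,
\[
\Ex\big(\Tr[G\,(e_1\otimes\dots\otimes e_s)]\big)^2\le2^s\,(\Tr G/d)^2 .
\]
\end{lemma}
\begin{proof}
A complete set of mutually unbiased bases is a projective $2$-design \cite{KR}. This means that its projectors satisfy $\sum e\otimes e=\mb I+\mathsf S$, where $\mathsf S$ is the swap. Omitting one basis gives $\Ex\,e_i\otimes e_i\le(\mb I+\mathsf S_i)/d_i^2$ on a register of dimension $d_i$. The left-hand side is therefore at most $d^{-2}\sum_I\Tr G_I^2$, where $G_I$ is the marginal of $G$ on a subset $I$ of the registers. Each of the $2^s$ terms is at most $(\Tr G)^2$.
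\end{proof}

The next lemma is the hypercontractivity theorem of Ahlswede and G\'acs \cite{AG}, in the form we need.

\begin{lemma}\label{lem:hyper}
Let $z$ be a finite random variable. Given $z$, let $a$ be uniform on a finite set $S_z$. If the sets $S_z$ have a connected intersection graph, then for all sufficiently small $c>0$ and all functions $g\ge0$,
\[
\big\|\Ex[g(a)\,|\,z]\big\|_{2+2c}\le\|g(a)\|_2 .
\]
If this inequality holds with a common $c$ for independent pairs $(z_i,a_i)$, then it holds for $(\mathbf z,\mathbf a)$.
\end{lemma}
\begin{proof}
Write $\mc Kg=\Ex[g(a)|z]$. Equality in $\|\mc Kg\|_2\le\|g\|_2$ forces $g$ to be constant on each $S_z$, hence constant. So $\mc K$ has $2$-norm strictly below $1$ on functions of mean zero.

By scaling, it suffices to consider the compact set of nonnegative $g=1+\eta$ with $\Ex\eta=0$. Uniformly in $c\in[0,1]$,
\[
\|\mc Kg\|_{2+2c}^2=1+(1+2c)\|\mc K\eta\|_2^2+O(\|\eta\|_2^3).
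\]
For small $c$ this is at most $1+\|\eta\|_2^2=\|g\|_2^2$ in a fixed neighborhood of $\eta=0$. Outside that neighborhood the inequality is strict at $c=0$, and persists for small $c$ by compactness. The product statement follows one coordinate at a time from Minkowski's integral inequality, since $2+2c\ge2$.
\end{proof}

\subsection{Product effects on a maximally entangled state}
\begin{lemma}\label{lem:leaf}
Let $\psi$ be maximally entangled between the spans of two $N$-element sets $S,S'$ of basis vectors. For $F\ge0$, let $F_S$ be its compression to the span of $S$, and put $f=\big(\frac1N\sum_{a\in S}\bra aF\ket a^{1/2}\big)^2$. Define $f'$ from $F'\ge0$ and $S'$ in the same way. Then $\Tr\sqrt{F_S}\le N\sqrt f$. If $P=\bra\psi F\otimes F'\ket\psi>0$ and the normalized vector $(\sqrt F\otimes\sqrt{F'})\psi/\sqrt P$ has entanglement entropy $\log N-\Lambda$, then
\[
P\le2^{3\Lambda}ff' .
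\]
\end{lemma}
\begin{proof}
The first claim follows from concavity of the square root. Let $\mu_i$ be the squared Schmidt coefficients of the normalized vector. The numbers $\sqrt{NP\mu_i}$ are the singular values of $\sqrt{F_S}\,U\big(\sqrt{F'_{S'}}\big)^{\mathsf T}$ for some unitary $U$. Horn's inequality \cite{Bhatia} states that $\sum_is_i(XY)^{1/2}\le\sum_i(s_i(X)s_i(Y))^{1/2}$ for decreasingly ordered singular values. Together with the Cauchy--Schwarz inequality, it gives
\[
(NP)^{1/4}\sum_i\mu_i^{1/4}\le\Big(\Tr\sqrt{F_S}\,\Tr\sqrt{F'_{S'}}\Big)^{1/2}\le N(ff')^{1/4}.
\]
By Jensen's inequality, $\sum_i\mu_i^{1/4}\ge(N2^{-\Lambda})^{3/4}$. Taking fourth powers proves the claim.
\end{proof}

\end{document}
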